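# The Cost of Integrality in Modular Design - Sharp Exponents for Large Demands

Claude

*Autonomous unpublished manuscript*

**Abstract**

Modular design models are usually solved in continuous variables, on the grounds that a solution for large demands can be rescaled to an integer one. We measure what this step costs. Fix an integer demand matrix $R$ and positive rational cost data, and let $G(t)$ be the difference between the integer and continuous optimal values for the demand $tR$. Direct rounding gives $G(t)=O(\sqrt t)$.

For one module, the square root of the continuous optimal value is a positive rational combination of the square roots of $d$ distinct squarefree integers. The gap is bounded if $d=1$. Otherwise it is $t^{(d-1)/(3d-1)+o(1)}$ outside a set of $t$ of density zero. Thus the exponent is always below $1/3$, and the continuous optimal value alone determines it.

For several modules, we prove the upper bound $t^{(d-1)/(2d-1)+o(1)}$, where $d$ now bounds the dimension over $\mathbb Q$ spanned by the entries of each module in an algebraic optimal design. For every $d\ge2$ and every number of modules from two on, some instance attains this exponent.

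## 1. Introduction

A manufacturer puts a whole number of parts in each module and a whole number of modules in each machine. Most of the theory of modular design nevertheless treats these numbers as continuous. Zhu, Birge and Zhang [16] defend this practice by a feature of the model. Multiplying a module by a constant and dividing its usage by the same constant changes nothing, so for large requirements one may look for a scale at which both become integers. Their illustration has a rational optimal solution. We ask how much rescaling can achieve in general.

The machine tool example that opens [16] shows what is at stake. With rows for spindles, motors and tool supports, its demand matrix is
$$R=\begin{bmatrix}2&2&2\\2&1&2\\2&3&1\end{bmatrix}.\tag{1.1}$$
With unit cost data, the best single module has proportions $\sqrt2:\sqrt2:\sqrt3$, and no scale makes it integral. Suppose that all requirements are multiplied by $t$. A small integer module has inaccurate proportions, while a large one wastes parts when its usage is rounded up. We will see that the best compromise loses about $t^{1/5}$ for almost all $t$.

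Evans [5, 6] formulated the single and multiple module problems. Charnes and Kirby [3] transformed the single module problem into a convex program, and Shaftel and Thompson [14] solved it by pivoting on sets of tight constraints. Leplat, Nesterov, Gillis and Glineur [9] study it as rank-one over-approximation. For integer designs, Shaftel [13] gives a branch-and-bound method and Rutenberg and Shaftel [10] give a search procedure. We know of no earlier estimate for the growth of the integrality gap beyond the elementary $O(\sqrt t)$.

Related questions have been studied elsewhere. For a fixed integer linear program, the gap is bounded over all feasible right-hand sides; see Hoşten and Sturmfels [8]. Gribonval, Mary and Riccietti [7] use the rescaling freedom to quantize a rank-one matrix optimally in floating-point arithmetic, and Sao et al. [11] optimize over equivalent factorizations in dithered quantization. Chan [2] asks how near a given number lies to a product of two integers of prescribed sizes. Our problem leads to several such products at once, with factors in prescribed irrational proportions.

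In this paper we obtain two laws. In both, the upper bound holds for all large $t$, and the matching lower bound holds outside a set of density zero.

- **One module.** We determine the exponent for every integer demand matrix with positive rational cost data. It is $(d-1)/(3d-1)$, where $d$ is the number of distinct surds in the square root of the continuous optimal value.
- **Two or more modules.** If the entries of each module of an algebraic optimal design span at most $d$ dimensions over $\mathbb Q$, the exponent is at most $(d-1)/(2d-1)$. This is best possible for each $d\ge 2$ and each number of modules from two on.

Rescaling therefore always improves on direct rounding by a power of $t$. The supremum of the exponents is $1/3$ for one module and jumps to $1/2$ when a second module is allowed.

The main difficulty is the lower bound for one module, which must exclude good designs at all scales simultaneously. We combine Schmidt's theorem on algebraic numbers [12] with the geometric argument from Solymosi's sum-product estimate [15].

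## 2. Problem Formulation

We use the notation of [16]:

$m,\ n,\ p$ = the numbers of functions, demand types and modules;

$a_i$ = the cost of function $i$, a positive rational;

$b_j$ = the weight of demand type $j$, a positive rational;

$R=\{r_{ij}\}_{m\times n}$ = the requirements, nonnegative integers with no zero row or column;

$X=\{x_{ik}\}_{m\times p}$ = the modules, one in each column;

$Y=\{y_{kj}\}_{p\times n}$ = the usage of the modules.

The number $p$ is fixed, so design costs are constant and are omitted. For a positive integer $t$, consider
$$\text{(P}_t)\qquad\text{Minimize}\ \sum_{i,j,k}a_ib_jx_{ik}y_{kj}\qquad\text{subject to}\quad XY\ge tR,\quad X,Y\ge0 .$$
Its optimal value is $tf_p$, where $f_p$ is the value at $t=1$. Write $tf_p+G_p(t)$ for the optimal value when $X$ and $Y$ must be integral. Multiplying both factors of an optimal solution of (P$_1$) by $\sqrt t$ and rounding up shows that $G_p(t)=O(\sqrt t)$.

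**Definition 1** *The gap has exponent $\theta$ if the following two conditions hold.*

*(U) $G_p(t)\le t^{\theta+o(1)}$ as $t\to\infty$.*

*(L) For every $\eta>0$ there is $\kappa>0$ such that only $O(T^{1-\kappa})$ integers $t\le T$ satisfy $G_p(t)\le t^{\theta-\eta}$.*

It suffices to check (L) on intervals $[T,2T]$. Constants in $O(\cdot)$ and $\asymp$ may depend on the fixed data. We write $F\lesssim F'$ if $F=O_\eta(T^\eta F')$ for every $\eta>0$. The distance from $u$ to the nearest integer is $\|u\|$.

We use the linear independence over $\mathbb Q$ of the square roots of distinct squarefree positive integers [1]. We also use **Schmidt's theorem** [12] in the following form. Let $d\ge2$, and let $\alpha\in\mathbb R^d$ have algebraic coordinates that are linearly independent over $\mathbb Q$. We call such a vector *independent*. For every $\eta>0$ there is $\kappa>0$ such that all nonzero $h\in\mathbb Z^d$ satisfy
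$$|h\cdot\alpha|\ge\kappa|h|^{-(d-1)-\eta},\tag{2.1}$$
$$\operatorname{dist}(h,\mathbb R\alpha)\ge\kappa|h|^{-1/(d-1)-\eta}.\tag{2.2}$$

## 3. Structural Analysis

This section proves the lower bounds. We begin with $p=1$, where a design is a pair of vectors $(x,y)$ with cost $(a\cdot x)(b\cdot y)$. The multipliers in the next lemma come from the classical convex form of the problem [3, 5]. We need their arithmetic consequence.

**Lemma 1** *For $p=1$ there are an optimal solution $x^*,y^*>0$ of (P$_1$) and numbers $\lambda_{ij}\ge0$, vanishing unless $x_i^*y_j^*=r_{ij}$, such that*
$$\sum_j\lambda_{ij}=a_ix_i^*,\qquad\sum_i\lambda_{ij}=b_jy_j^*.\tag{3.1}$$
*Moreover,*
$$a\cdot x^*=b\cdot y^*=\sqrt{f_1}=\alpha_1+\dots+\alpha_d,\qquad \alpha_l=q_l\sqrt{D_l},\tag{3.2}$$
*with positive rationals $q_l$ and distinct squarefree positive integers $D_l$. The rows and columns split into $d$ groups such that:*

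*(a) every tight constraint joins a row and a column of the same group;*

*(b) in group $l$, all $x_i^*$ and $y_j^*$ are rational multiples of $\alpha_l$, and $\sum a_ix_i^*=\sum b_jy_j^*=\alpha_l$.*

*Proof:* Minimize $a\cdot x+b\cdot y$ over the feasible set. The minimum is attained. By rescaling, it equals $2\sqrt{f_1}$, and a minimizer has $a\cdot x^*=b\cdot y^*$. All feasible points are positive. The constraints with $r_{ij}>0$ are linear in $\log x_i$ and $\log y_j$, so KKT multipliers exist in those variables. This gives (3.1).

Consider a connected component of the bipartite graph of tight constraints. Summing (3.1) over it gives $\sum a_ix_i^*=\sum b_jy_j^*$; call this number $\gamma$. Following paths in the component, we see that all $x_i^*/x_{i'}^*$, $y_j^*/y_{j'}^*$ and $x_i^*y_j^*$ in it are rational. Hence $\gamma^2$, $x_i^*/\gamma$ and $y_j^*/\gamma$ are rational. Put two components in the same group when their numbers $\gamma$ have a rational ratio. $\diamond$

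The expression (3.2) is unique, so $f_1$ determines $d$. Also $d\le\min(m,n)$. We will show that a nearly optimal integer design forces $t$ to have the following property.

**Definition 2** *Fix a positive independent vector $\alpha\in\mathbb R^d$ and $0<\beta<1$. Let $T$ be large and $\varepsilon=T^{-\beta}$. A real number $t\in[T,4T]$ is factorable if there are $\tau\in\mathbb R$ and $P_1,\dots,P_d\in\mathbb Z^2$ with*
$$P_l=\alpha_l\sqrt t\,(1+e_l)\,\big(e^{\tau+\vartheta_l},\,e^{-\tau-\vartheta_l}\big),\qquad|e_l|\le\varepsilon,\quad|\vartheta_l|\le\sqrt\varepsilon .$$

**Lemma 2** *(a) If $\beta>2d/(3d-1)$, the factorable numbers have measure $O(T^{1-\kappa})$ for some $\kappa>0$.*

*(b) If $d\ge5$ and $\beta>2d/(3d-4)$, there are no factorable numbers for large $T$.*

*Proof:* We first replace the thin curved regions containing the $P_l$ by parallelograms, a step familiar from Elkies and McMullen [4].

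Exchanging the two coordinates, we may assume $\tau\ge0$. The coordinates of $P_l$ are at least 1, so $\tau=O(\log T)$. Round $\tau$ to a multiple of $\sqrt\varepsilon$. We call the multiples obtained in this way from factorable numbers *windows*. There are $\lesssim\varepsilon^{-1/2}$ windows. For a window $\tau$, put
$$s=\sqrt T e^{\tau},\quad s'=\sqrt Te^{-\tau},\quad z=(s,s'),\quad\bar z=(s,-s').$$
With $\mu=\sqrt{t/T}\in[1,2]$, the identity $(se^\vartheta,s'e^{-\vartheta})=z\cosh\vartheta+\bar z\sinh\vartheta$ gives
$$P_l=\alpha_l\mu z+O(\varepsilon)z+O(\sqrt\varepsilon)\bar z.\tag{3.3}$$

Let $A=T\varepsilon^{3/2}$. The image of $\mathbb Z^2$ under $w\mapsto(\varepsilon\,w\cdot z,\sqrt\varepsilon\,w\cdot\bar z)$ is a lattice of covolume $2A$. Choose $w_1,w_2\in\mathbb Z^2$ with $\det(w_1,w_2)=1$ whose images form a reduced basis. Round the lengths of the images up to powers of two, $\delta_1\le\delta_2$. Then $\delta_1\delta_2\asymp A$ and $|\log\delta_j|=O(\log T)$. Define $c,\bar c\in[-1,1]^2$ by
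$$c_j=\varepsilon\,w_j\cdot z/\delta_j,\qquad\bar c_j=\sqrt\varepsilon\,w_j\cdot\bar z/\delta_j .$$
We have $|\det(c,\bar c)|\asymp1$, and therefore $|c|\asymp|\bar c|\asymp1$. By (3.3),
$$w_j\cdot P_l=\alpha_l\mu c_j\delta_j/\varepsilon+O(\delta_j),\qquad j=1,2,\quad l=1,\dots,d.\tag{3.4}$$

**Claim 1** *Every window satisfies $|c_1|\delta_1^d\gtrsim\varepsilon$.*

*Proof:* Write $w_1=(u,v)$. Then $(w_1\cdot z)^2-(w_1\cdot\bar z)^2=4uvT$. Also $(w_1\cdot\bar z)^2\le\delta_1^2/\varepsilon=O(T\sqrt\varepsilon)$, so the integer $uv$ cannot be negative. Hence $|c_1|\ge\sqrt\varepsilon|\bar c_1|$. Since $c_1^2+\bar c_1^2\ge1/4$, we get $|c_1|\ge\sqrt\varepsilon/3$.

The main term in (3.4) thus dominates for $j=1$. The integer vector $h=(w_1\cdot P_l)_l$ is nonzero, has length $\asymp|c_1|\delta_1/\varepsilon$, and lies within $O(\delta_1)$ of $\mathbb R\alpha$. By (2.2), $|h|\delta_1^{d-1}\gtrsim1$. $\diamond$

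Since $\delta_1^2=O(A)$, Claim 1 gives $\varepsilon\lesssim A^{d/2}$. This fails for large $T$ if $\beta(3d-4)>2d$, which proves (b).

For (a), put
$$E=A^d/\sqrt\varepsilon=T^{\,d-\beta(3d-1)/2},$$
a negative power of $T$. Decreasing $\beta$ enlarges the factorable set, so we may assume that $E\ge\varepsilon^{1/4}$. We will show that the measure is $\lesssim TE^{1/3}$.

Define the bounded symmetric sets
$$B_j=\{\delta_j\,h\cdot\alpha:\ h\in\mathbb Z^d,\ |h|_\infty\le1/\delta_j\}.$$
If $\delta_j\le1$, then $|B_j+B_j|=O(\delta_j^{-d})$, and by (2.1) distinct elements of $B_j$ differ by $\gtrsim\delta_j^d$. We always have $\delta_1\le1$, since $A\to0$. If $\delta_2>1$, then $B_2=\{0\}$.

Consider the points
$$\xi\in B_1\times B_2\quad\text{with}\quad|c\cdot\xi|\le\varepsilon.\tag{3.5}$$
For each nonzero value of $\xi_2$ that occurs, select one such point. Do this symmetrically under $\xi\mapsto-\xi$, and call the resulting set $S_\tau$.

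**Claim 2** *The values of $\mu$ that belong to a window $\tau$ have measure $\lesssim A^d(1+|S_\tau|)$.*

*Proof:* Take a nonnegative Schwartz function $\phi$ that is at least 1 on a sufficiently large fixed interval about 0, with $\hat\phi$ supported in $[-1,1]$. By (3.4), the measure is at most
$$\int\phi(\mu)\prod_{j,l}\ \sum_{k\in\mathbb Z}\phi\Big(\frac{k+\alpha_l\mu c_j\delta_j/\varepsilon}{\delta_j}\Big)\,d\mu .$$
Apply Poisson summation, $\sum_k\phi((k+u)/\delta)=\delta\sum_h\hat\phi(\delta h)e^{2\pi ihu}$, to each factor. The product becomes a sum over $\xi\in B_1\times B_2$ of terms $O(A^d)e^{2\pi i\mu\,c\cdot\xi/\varepsilon}$. Only the points (3.5) survive integration.

For fixed $\xi_2$, condition (3.5) confines $\xi_1$ to an interval of length $2\varepsilon/|c_1|$. By Claim 1, this interval contains $\lesssim1$ elements of $B_1$. $\diamond$

The terms $A^d\cdot1$ contribute $\lesssim E$ over all windows, and $S_\tau$ is empty when $\delta_2>1$. Divide the other windows into $O(\log^3T)$ classes according to $\delta_1$, $\delta_2$ and $\lfloor\tau\rfloor$. It remains to prove, for one class, that
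$$A^d\sum_\tau|S_\tau|\lesssim E^{1/3}.\tag{3.6}$$
For this class put
$$\rho=e^{2\lfloor\tau\rfloor},\qquad\omega=\min(1,\rho\sqrt\varepsilon),\qquad N=\delta_2^{-d}.$$
Since $A=O(\delta_2^2)$ and $A^d\ge\varepsilon^{3/4}$,
$$A^dN^2=O(1),\qquad N=O(\varepsilon^{-3/8}).\tag{3.7}$$

We need to know how the directions of the strips (3.5) are distributed. Write $w_j=(u_j,v_j)$ and set
$$U=(u_1/\delta_1,u_2/\delta_2),\qquad V=(v_1/\delta_1,v_2/\delta_2).$$
These vectors form a basis of the lattice $\Gamma=\delta_1^{-1}\mathbb Z\times\delta_2^{-1}\mathbb Z$, and $\det(U,V)=\det\Gamma\asymp1/A$. A *cluster* consists of all windows of the class with the same $U$. Directions are taken modulo $\pi$.

**Claim 3** *There are $O(1/\omega)$ clusters, and the angle between $U$ and $c$ is $\asymp\sqrt\varepsilon$. In one cluster, $O(1+\omega\ell/\varepsilon)$ windows have the direction of $c$ in any given arc of length $\ell$. If $\ell\le\sqrt\varepsilon$, the same bound holds for the whole class.*

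*Proof:* By definition, $c=\varepsilon(sU+s'V)$ and $\bar c=\sqrt\varepsilon(sU-s'V)$. Hence
$$c=2\varepsilon sU-\sqrt\varepsilon\,\bar c=2\varepsilon s'V+\sqrt\varepsilon\,\bar c.\tag{3.8}$$
The angle $\varphi$ from $U$ to $c$ is positive, because $\det(U,c)=\varepsilon s'\det\Gamma$. By (3.8) and $|\det(c,\bar c)|\asymp1$,
$$\varphi\asymp\sqrt\varepsilon,\qquad|U|\asymp\frac1{\varepsilon s},\qquad\frac{|U|^2}{\det\Gamma}\asymp\frac1{\rho\sqrt\varepsilon}.$$

A convex body symmetric about 0 contains $O(1+\text{area}/\det\Gamma)$ primitive vectors of $\Gamma$. Indeed, it contains at most two if its lattice points are collinear, and otherwise it contains $O(\text{area}/\det\Gamma)$ lattice points. Applied to a disc, this gives $O(1/\omega)$ choices of $U$.

Now fix $U$. Substituting (3.8) in $\cot\varphi=c\cdot U/\det(U,c)$ gives
$$\frac{\det\Gamma}{|U|^2}\cot\varphi=2e^{2\tau}+O(\rho\sqrt\varepsilon)=2\frac{V\cdot U}{|U|^2}+O(\rho\sqrt\varepsilon).$$
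Among the windows in the given arc, $\cot\varphi$ varies by $O(\ell/\varepsilon)$. Thus both $e^{2\tau}$ and $V\cdot U/|U|^2$ lie in intervals of length $O(\rho\sqrt\varepsilon(1+\ell/\varepsilon))$. The first restriction leaves $O(1+\ell/\varepsilon)$ windows, as required when $\omega=1$.

Suppose $\omega=\rho\sqrt\varepsilon<1$. The vector $V$ is determined by $U$ up to adding integer multiples of $U$. The second restriction therefore leaves $O(1+\omega\ell/\varepsilon)$ choices of $V$. If two windows $\tau,\tau'$ of the class have the same $U$ and $V$, then
$$\bar c(\tau')=\bar c(\tau)\cosh(\tau'-\tau)+\varepsilon^{-1/2}c(\tau)\sinh(\tau'-\tau).$$
This forces $\tau'-\tau=O(\sqrt\varepsilon)$. Each $V$ thus accounts for $O(1)$ windows.

Finally, let $\ell\le\sqrt\varepsilon$ and let $U$ vary. It lies within angle $O(\sqrt\varepsilon)$ of a fixed line, hence in a symmetric rectangle of area $O(\det\Gamma/\rho)$. Only $O(1)$ clusters are involved. $\diamond$

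We estimate the sum in (3.6) in two ways. The first adapts Solymosi's argument [15] from lines to strips, and works when the directions are well spread.

**Claim 4** $A^d\sum_\tau|S_\tau|\lesssim\sqrt{E(1+\omega N)}$.

*Proof:* Fix a small $\eta>0$ and let $\ell=\varepsilon NT^\eta$. By (3.7), $\ell\le\sqrt\varepsilon$. Sort the lines $c^\perp$ by direction. By Claim 3, we can split the class into $O(T^\eta(1+\omega N))$ families, in each of which these directions are at least $\ell$ apart and lie in an arc of length $\pi/4$.

Fix a family, and orient its lines as rays in a common sector of angle $\pi/4$. A point of $S_\tau$ has length $\gtrsim1/N$ and lies within $O(\varepsilon)$ of its line. For large $T$, half of $S_\tau$ therefore lies within angle $\ell/3$ of the ray. Call this half $S_\tau^+$.

For distinct windows of the family, addition is injective on $S_\tau^+\times S_{\tau'}^+$. To see this, suppose $\xi+\xi'=\zeta+\zeta'$. Then $\xi-\zeta=\zeta'-\xi'$ lies within $O(\varepsilon)$ of both lines, so its length is $O(\varepsilon/\ell)=O(T^{-\eta}/N)$. This is less than the spacing of $B_2$. Hence $\xi_2=\zeta_2$, and so $\xi=\zeta$.

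Suppose that $J$ windows of the family have $k\le|S_\tau^+|<2k$, where $k\ge1$. In angular order, pair the first with the second, the third with the fourth, and so on. The sumsets of different pairs lie in disjoint sectors. Therefore
$$\lfloor J/2\rfloor k^2\le|B_1+B_1|\,|B_2+B_2|=O(A^{-d}).$$
If $J\ge1$, we also have $k^2\le|B_2|^2=O(A^{-d})$ by (3.7). Thus $Jk^2=O(A^{-d})$.

Sum over powers of two $k$ and over the families. Since $\eta$ is arbitrary, $\sum|S_\tau|^2\lesssim(1+\omega N)A^{-d}$. The class has $O(\varepsilon^{-1/2})$ windows, and the Cauchy-Schwarz inequality gives the claim. $\diamond$

The second estimate works when there are few clusters.

**Claim 5** $A^d\sum_\tau|S_\tau|\lesssim1/(\omega N)$.

*Proof:* Fix a cluster and put $\hat U=U/|U|$. We count pairs $(\tau,\xi)$ with $\xi\in S_\tau$ and $L\le|\xi|<2L$, where $L$ is a power of two. Only values $1/N\lesssim L=O(1)$ occur, so $L\ge\sqrt\varepsilon$ by (3.7).

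A given $\xi$ confines the direction of $c$ to an arc of length $O(\varepsilon/L)$. By Claim 3, it belongs to $O(1+\omega/L)=O(1/L)$ pairs.

Every such $\xi$ satisfies $|\hat U\cdot\xi|=O(\varepsilon+L\sqrt\varepsilon)=O(L\sqrt\varepsilon)$. Put $\sigma=|\hat U_1|+\sqrt\varepsilon$. Resolving $\xi$ along $\hat U$ and $\hat U^\perp$ gives $|\xi_2|=O(L\sigma)$. Since $\xi_2\neq0$ and $0\in B_2$, there are $\lesssim L\sigma N$ choices of $\xi_2$.

For each choice, $\xi_1$ lies in an interval of length $O(\min(1,\sqrt\varepsilon/|\hat U_1|))=O(\sqrt\varepsilon/\sigma)$. This leaves $\lesssim1+\sqrt\varepsilon\,\delta_1^{-d}/\sigma$ values. The number of points $\xi$ is therefore $\lesssim L(N+\sqrt\varepsilon A^{-d})$.

Summing over $L$ and over the $O(1/\omega)$ clusters, and using (3.7), we obtain
$$A^d\sum_\tau|S_\tau|\lesssim\frac{A^dN^2+\sqrt\varepsilon N}{\omega N}\lesssim\frac1{\omega N}.\qquad\diamond$$

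Use Claim 4 if $\omega N\le E^{-1/3}$, and Claim 5 otherwise. This proves (3.6). Since $dt=2T\mu\,d\mu$, Lemma 2 follows. $\diamond$

**Theorem 1** *Let $p=1$ and let $d$ be given by (3.2). If $d\ge2$, condition (L) holds with $\theta=(d-1)/(3d-1)$. If $d\ge5$, then in addition $G_1(t)\ge t^{(d-4)/(3d-4)-o(1)}$ for all large $t$, without exceptions.*

*Proof:* Let $(x,y)$ be a feasible integer design of cost at most $tf_1(1+\varepsilon')$, with $\varepsilon'$ small. Write
$$x_i=\sqrt t\,x_i^*e^{\tau+u_i},\qquad y_j=\sqrt t\,y_j^*e^{-\tau+v_j},$$
choosing $\tau$ so that $\sum a_ix_i^*e^{u_i}=\sum b_jy_j^*e^{v_j}$. This common value is at most $\sqrt{f_1}(1+\varepsilon'/2)$. By (3.1),
$$\sum_ia_ix_i^*(e^{u_i}-1-u_i)+\sum_jb_jy_j^*(e^{v_j}-1-v_j)+\sum_{i,j}\lambda_{ij}(u_i+v_j)\le\varepsilon'\sqrt{f_1}.$$
Every term is nonnegative, since feasibility gives $u_i+v_j\ge0$ on tight constraints. Hence $u_i,v_j=O(\sqrt{\varepsilon'})$, and $u_i+v_j=O(\varepsilon')$ whenever $\lambda_{ij}>0$.

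In each group $l$, fix a pair $(i,j)$ with $\lambda_{ij}>0$. By Lemma 1(b), there is a fixed positive integer $K$ for which all the points
$$P_l=K\Big(\frac{\alpha_l}{x_i^*}x_i,\ \frac{\alpha_l}{y_j^*}y_j\Big)=K\alpha_l\sqrt t\,\big(e^{\tau+u_i},e^{-\tau+v_j}\big)$$
are integral. They have the form in Definition 2 for the vector $K\alpha$, with $e_l=O(\varepsilon')$ and $\vartheta_l=O(\sqrt{\varepsilon'})$.

Now let $\theta$ be either exponent in the theorem. Suppose that $t\in[T,2T]$ and $G_1(t)\le t^{\theta-\eta}$. We may take $\varepsilon'=O(T^{\theta-\eta-1})$. Choose $\beta$ with $1-\theta<\beta<\min(1,1-\theta+\eta)$. For large $T$, every number in $[t,t+1]$ is factorable. The two values of $1-\theta$ are $2d/(3d-1)$ and $2d/(3d-4)$, so Lemma 2 gives both conclusions. $\diamond$

With one module, an error in the irrational proportions need only raise the cost to second order. With two modules, the tight constraints themselves can have an irrational solution, and the error is then paid to first order. We need one counting lemma before constructing such an instance.

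**Lemma 3** *Let $(1,\sigma_1,\dots,\sigma_{d-1})$ be independent. For $Q\ge1$ and $\delta,\eta>0$, the number of integers $1\le u\le Q$ with $\|u\sigma_g\|\le\delta$ for all $g$ is $O_\eta(Q^{1+\eta}\delta^{d-1})$.*

*Proof:* For each such $u$, and for $u=0$, subtract a nearest integer vector from $u\sigma$. The resulting points lie in $[-\delta,\delta]^{d-1}$. By (2.2), their mutual distances in the maximum norm are at least $\gamma=\kappa Q^{-(1+\eta)/(d-1)}$, for some $\kappa>0$. If any positive $u$ occurs, then $\delta\ge\gamma$, and there are at most $(3\delta/\gamma)^{d-1}$ points. $\diamond$

For the rest of the section, $a_i=b_j=1$, and $\Sigma(W)$ denotes the sum of the entries of a matrix $W$. Let $p,d\ge2$, and put $H(\sigma)=\begin{bmatrix}1&\sigma\\\sigma&1\end{bmatrix}$. For $\sigma_g\in(0,1)$ and $\sigma_g'=1-\sigma_g$, define
$$M=\left(\begin{bmatrix}I_2\\H(\sigma_1)\\\vdots\\H(\sigma_{d-1})\end{bmatrix}\begin{bmatrix}I_2&H(\sigma_1')&\cdots&H(\sigma_{d-1}')\end{bmatrix}\right)\oplus I_{p-2}.\tag{3.9}$$
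This matrix has rank $p$ and order $2d+p-2$, and (3.9) displays a nonnegative design for it with $p$ modules.

**Lemma 4** *There are an independent vector $(1,\sigma_1,\dots,\sigma_{d-1})$ and a rational matrix $R_0$, with $0\le R_0\le M$ and positive diagonal, that have the following property. For all sufficiently small $\varepsilon\ge0$, every matrix $M'\ge R_0$ of rank at most $p$ with $\Sigma(M')\le\Sigma(M)+\varepsilon$ satisfies $M'=M+O(\varepsilon)$. In particular, (3.9) is an optimal design for $R_0$.*

*Proof:* Index the $2\times2$ blocks of the first summand by $0,\dots,d-1$. Let $F$ consist of

- all positions in the diagonal blocks $(g,g)$, including $(0,0)$;
- the diagonal positions of the blocks $(g,0)$ and $(0,g)$;
- all positions in the last $p-2$ rows or columns.

Call $M$ *sharp* if $\Sigma(W)>0$ for every nonzero $W$ that is nonnegative on $F$ and tangent at $M$ to the manifold of rank $p$ matrices.

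We first check sharpness when all $\sigma_g=\sigma=1/4$ and $\sigma'=3/4$. The leading $2d\times2d$ part of a tangent vector is tangent to the rank two matrices, and all its other positions belong to $F$. We may thus assume $p=2$. Differentiating the block identity $M_{gg'}=M_{g0}M_{00}^{-1}M_{0g'}$ gives
$$W_{gg'}=W_{g0}H(\sigma')+H(\sigma)W_{0g'}-H(\sigma)W_{00}H(\sigma'),\qquad g,g'\ge1.\tag{3.10}$$
Consequently $\sum_{g,g'\ge1}W_{gg'}=(d-1)\sum_{g\ge1}W_{gg}$. Let $\operatorname{off}$ denote the sum of the two off-diagonal entries of a block. Applying it to (3.10) with $g'=g$ yields
$$\begin{aligned}\Sigma(W_{g0})+\Sigma(W_{0g})={}&\operatorname{off}W_{gg}+(1-\sigma')\operatorname{tr}W_{g0}+(1-\sigma)\operatorname{tr}W_{0g}\\&+(1+\sigma\sigma')\operatorname{off}W_{00}+(\sigma+\sigma')\operatorname{tr}W_{00}.\end{aligned}$$
Therefore $\Sigma(W)$ is a combination of the entries on $F$ in which every coefficient is positive.

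Suppose that $W$ vanishes on $F$. Let $u,v$ be the off-diagonal entries of $W_{g0}$. The equation $W_{gg}=0$ gives $W_{0g}=-W_{g0}$, $\sigma'u=\sigma v$ and $\sigma'v=\sigma u$. Hence $u=v=0$, and $W=0$ by (3.10). This proves sharpness.

Sharpness persists under small changes of the $\sigma_g$, because a limit of unit tangent vectors violating it would also violate it. Choose $\sigma_g=\frac12-q_g\sqrt{D_g}$ close to $1/4$, with rational $q_g$ and distinct primes $D_g$. Then $(1,\sigma_1,\dots,\sigma_{d-1})$ is independent. Both $\sigma_g+\sigma_g'$ and $\sigma_g\sigma_g'$ are rational, so $M$ is rational on $F$. Its entries outside $F$ are positive.

Sharpness gives a constant $C$ and a neighborhood of $M$ in which
$$|M'-M|\le C\,\Sigma(M'-M)\tag{3.11}$$
whenever $M'$ has rank at most $p$ and $M'\ge M$ on $F$. Otherwise, normalized differences $M'-M$ would accumulate at a unit tangent vector violating sharpness.

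Choose a rational matrix $0\le R_0\le M$ that equals $M$ on $F$ and has $\Sigma(M-R_0)\le\zeta$. For $\varepsilon\le\zeta$, a matrix $M'$ as in the lemma satisfies
$$\sum_{i,j}|M'_{ij}-M_{ij}|\le\Sigma(M'-R_0)+\Sigma(M-R_0)\le3\zeta.$$
If $\zeta$ is small enough, (3.11) applies. $\diamond$

**Theorem 2** *Let $p,d\ge2$, and let $R$ be an integer matrix obtained by clearing denominators in $R_0$. With unit cost data, condition (L) holds for $R$ with $\theta=(d-1)/(2d-1)$.*

*Proof:* Clearing denominators only multiplies $t$ by a fixed integer, so we work with $R_0$. Fix $d/(2d-1)<\beta<1$ and put $\varepsilon=T^{-\beta}$. We count the integers $t\in[T,2T]$ that have an integer design $X,Y$ within $\varepsilon t$ of the continuous optimum. By Lemma 4, $XY/t=M+O(\varepsilon)$.

The first two and the last $p-2$ indices give an identity submatrix of $M$. For each such index $i$, choose a module $k=k(i)$ with $x_{ik}y_{ki}\ge t/(2p)$. For another such index $i'$,
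$$(x_{ik}y_{ki})(x_{i'k}y_{ki'})=(x_{ik}y_{ki'})(x_{i'k}y_{ki})=O(\varepsilon^2t^2),$$
so $x_{i'k}y_{ki'}=O(\varepsilon^2t)$. It follows that $i\mapsto k(i)$ is a bijection onto the modules. Let $x$ and $y$ be the column and row of module $k(1)$. The other modules contribute only $O(\varepsilon^2t)$ to entry $(1,1)$, so
$$x_1y_1=t+O(\varepsilon T).\tag{3.12}$$
Since every $x_iy_j$ is $O(t)$, we have $|x|=O(x_1)$ and $|y|=O(y_1)$.

The matrix $XY$ has rank $p$, so its column space contains $x$. That space is within angle $O(\varepsilon)$ of the column space of $M$. Every vector $w$ in the latter satisfies $w_{2g+2}=\sigma_gw_1+w_2$. As $x$ is integral, $\|x_1\sigma_g\|=O(\varepsilon x_1)$ for all $g$. The same argument for rows gives $\|y_1\sigma_g\|=\|y_1\sigma_g'\|=O(\varepsilon y_1)$.

Restrict $x_1$ to $[Q,2Q)$, where $Q$ is a power of two, so that $y_1\asymp T/Q$. By Lemma 3, the number of pairs $(x_1,y_1)$ is
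$$\lesssim Q(\varepsilon Q)^{d-1}\cdot\frac TQ\Big(\frac{\varepsilon T}Q\Big)^{d-1}=T^d\varepsilon^{2d-2}.$$
There are $O(\log T)$ choices of $Q$, and by (3.12) each pair serves $O(\varepsilon T)$ values of $t$. The total is $\lesssim T^{1+d-\beta(2d-1)}$. This saves a power of $T$ for every $\beta>d/(2d-1)=1-\theta$. $\diamond$

## 4. Algorithm

We now give a rounding method that meets these lower bounds. It rests on the following consequence of Dirichlet's approximation theorem.

**Lemma 5** *Let $\alpha\in\mathbb R^d$ be independent. For large $Q$ there are $h\in\mathbb Z^d$ and $0<s=O(Q)$ with $|h/s-\alpha|\le Q^{-d/(d-1)+o(1)}$.*

*Proof:* Dirichlet's theorem gives $h$ with $1\le|h_1|\le Q$ and $|h-s\alpha|=O(Q^{-1/(d-1)})$, where $s=h_1/\alpha_1$. Change the sign of $h$ if necessary so that $s>0$. By (2.2), $s\ge Q^{1-o(1)}$. Divide by $s$. $\diamond$

For a single positive number $\alpha$, we take $h=1$ and $s=1/\alpha$, with no error.

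The *rational dimension* of a module is the dimension of the $\mathbb Q$-span of its entries. Problem (P$_1$) always has an optimal design with algebraic entries. Indeed, the minimum is attained, as one sees by scaling each module to unit cost. The optimal set is then a nonempty semialgebraic set defined over $\mathbb Q$, and such a set contains an algebraic point.

The method has the following steps.

(0) Take an algebraic optimal design and a size $Q$.

(1) Use Lemma 5 to replace each module by an integer module of size $O(Q)$ with nearly the same proportions.

(2) Choose real usages that meet the demand $tR$.

(3) Round the usages up. This adds $O(Q)$ to the cost.

The proof of the next theorem specifies the choices.

**Theorem 3** *(a) Let $p=1$ and let $d$ be given by (3.2). Then (U) holds with $\theta=(d-1)/(3d-1)$.*

*(b) Let $p$ be arbitrary. If some algebraic optimal design has modules of rational dimension at most $d$, then (U) holds with $\theta=(d-1)/(2d-1)$.*

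*In both cases, the gap is bounded if $d=1$.*

*Proof:* Let $\zeta=Q^{-d/(d-1)+o(1)}$ bound the error in Lemma 5. If $d=1$, take $\zeta=0$ and $Q=1$.

(a) Apply Lemma 5 to the vector $\alpha$ of Lemma 1, and write $h_l=s\alpha_le^{\vartheta_l}$ with $\vartheta_l=O(\zeta)$. Let $K$ be a common denominator of the ratios $x_i^*/\alpha_l$ in Lemma 1(b). For rows and columns of group $l$, set
$$x_i=Kh_l\,x_i^*/\alpha_l=Kse^{\vartheta_l}x_i^*,\qquad y_j=\frac t{Ks}e^{-\vartheta_l}y_j^*.$$
The module $x$ is integral. Within a group, $x_iy_j=tx_i^*y_j^*$. Constraints between groups are slack at $(x^*,y^*)$, so they hold for large $Q$. The cost before Step (3) is
$$t\sum_{l,l'}\alpha_l\alpha_{l'}\cosh(\vartheta_l-\vartheta_{l'})=tf_1+O(t\zeta^2).$$
Hence $G_1(t)=O(t\zeta^2+Q)$. Take $Q=t^{(d-1)/(3d-1)}$.

(b) Consider a nonzero module $x^*$ with usage $y^*$. Let $\alpha$ be a basis of the additive group generated by its entries, chosen with positive coordinates. Then $x^*=Z\alpha$ for an integer matrix $Z$, and $\alpha$ has at most $d$ coordinates. Apply Lemma 5 and put $x=Zh$. The error is still at most $\zeta$ when there are fewer than $d$ coordinates.

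Zero entries of $x^*$ correspond to zero rows of $Z$. Thus, for a constant $C$,
$$(1-C\zeta)x^*\le x/s\le(1+C\zeta)x^*.$$
Give $x$ the usage $ty^*/(s(1-C\zeta))$. Doing this for every module produces a feasible design of cost $tf_p+O(t\zeta)$. Hence $G_p(t)=O(t\zeta+Q)$. Take $Q=t^{(d-1)/(2d-1)}$. $\diamond$

**Theorem 4** *Let $R$ be integral, with positive rational cost data, and let $m\le n$.*

*(a) For $p=1$, the gap is bounded if $d=1$ in (3.2), and otherwise has exponent $(d-1)/(3d-1)$. For $m\ge2$, the largest exponent among matrices with $m$ rows is $(m-1)/(3m-1)$.*

*(b) For every $p$, we have $G_p(t)\le t^{(m-1)/(2m-1)+o(1)}$. For all $p,d\ge2$, there is a square matrix of order $2d+p-2$ that, with unit cost data, satisfies the hypothesis of Theorem 3(b) and has gap exponent $(d-1)/(2d-1)$.*

*The supremum of the exponents is therefore $1/3$ for $p=1$ and $1/2$ for each $p\ge2$. Neither supremum is attained.*

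*Proof:* The first statement of (a) combines Theorems 1 and 3(a). We always have $d\le m$. For distinct primes $D_1,\dots,D_m$ and unit cost data, the matrix $\operatorname{diag}(D_1,\dots,D_m)$ has $\sqrt{f_1}=\sum\sqrt{D_l}$ by the Cauchy-Schwarz inequality, so $d=m$ occurs.

Every module has rational dimension at most $m$, and the modules in (3.9) have rational dimension at most $d$. Part (b) now follows from Theorems 2 and 3(b). $\diamond$

The case $m>n$ follows by transposition.

## 5. Numerical Example

We take $p=1$ and unit cost data. For the matrix (1.1), the solution $x^*=(\sqrt2,\sqrt2,\sqrt3)$, $y^*=(\sqrt2,\sqrt3,\sqrt2)$ is feasible. It satisfies (3.1) with $\lambda_{11}=\lambda_{23}=\sqrt2$ and $\lambda_{32}=\sqrt3$, so it is optimal by convexity in the logarithmic variables. Thus $\sqrt{f_1}=2\sqrt2+\sqrt3$, and the gap has exponent $1/5$.

To illustrate the rounding method, approximate $\sqrt{3/2}$ by $49/40$. Take
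$$x=(40,40,49),\qquad y=\big(\lceil t/20\rceil,\ \lceil3t/49\rceil,\ \lceil t/20\rceil\big).$$
This design is feasible, and its cost exceeds $tf_1$ by less than $2.2\cdot10^{-7}\,t+387$. The gap is therefore below 610 for all $t\le10^9$, although $\sqrt{10^9}$ exceeds 31,000.

Next consider Evans' matrix, which is the main numerical example of [16]:
$$R=\begin{bmatrix}15&23&44\\13&13&0\\15&17&35\\34&12&22\end{bmatrix}.$$
The optimal solution is $x^*\approx(5.33,3.01,4.24,5.83)$, $y^*\approx(5.83,4.32,8.26)$. Its tight positions are $(1,2)$, $(1,3)$, $(2,2)$, $(3,3)$ and $(4,1)$, with multipliers approximately $1.31$, $4.02$, $3.01$, $4.24$ and $5.83$. They form two components, and
$$\sqrt{f_1}=\sqrt{\frac{2389}{44}\cdot\frac{67}{23}}+\sqrt{34}.$$
The prime 23 occurs to an odd power in the ratio of the radicands. Hence $d=2$, and the exponent is again $1/5$.

## 6. Conclusion

Rescaling does not in general remove the cost of integrality, but for fixed rational data it always saves a power of $t$ over direct rounding. For one module, the remaining cost is governed by the number of surds in the square root of the optimal value. For several modules, tight constraints can force irrational proportions, and the saving in the exponent can be arbitrarily small.

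Three questions remain open. For $p\ge2$ we have found the worst exponent for each rational dimension, but not the exponent of every instance. For $p=1$ we do not know how small the gap can be at exceptional $t$, beyond the bound in Theorem 1. Finally, the constants obtained from Schmidt's theorem are ineffective, and explicit bounds with the same exponents would be useful.
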